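# The Cost of a Zero-Order Hold in Output Regulation of Linear Aperiodic Sampled-Data Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper compares two ways of feeding aperiodic error samples to a continuous-time, linear time-invariant regulator: a zero-order hold, and the generalized hold of Basu, Ferrante and Yoon. Suppose that a single-input single-output (SISO) plant has a pole $p$ and a zero $z$ in the open right half-plane, and that no minimum sampling interval is imposed. We give an explicit bound on the sampling intervals that a zero-order hold can tolerate, valid for controllers of every order. Let $p,z$ be real, let $\varepsilon=|z-p|/p\to0$, and let the rest of the plant be fixed, with no pole or zero in the open right half-plane. Then the best achievable interval lies between $1-o(1)$ and $1.28$ times $\varepsilon\ln(1/\varepsilon)/p$, while that of a generalized hold stays bounded away from zero and can be infinite. The gap closes in three cases. For SISO problems whose exosystem has the eigenvalue zero, the two holds are equivalent if a positive minimum interval is known, or if the plant is minimum phase. For stable multivariable plants, a zero-order hold tolerates every bound below the Nyquist interval of the exosystem, and no causal regulator does better.

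## I. Introduction

An output regulator must drive an error to zero despite references and disturbances generated by a known exosystem [1]. When the error is measured only at irregular instants, the regulator needs a substitute for it between measurements. The simplest substitute is the last sample, as in [2]. Basu, Ferrante and Yoon [3] regard this zero-order hold (ZOH) as restrictive. They replace it by a generalized hold, whose state evolves between samples, and give matrix inequalities for the pre-processing and post-processing architectures of [4]. These inequalities involve the longest sampling interval $T_2$, but not the shortest one $T_1$. Related devices are used for output feedback [5], stochastic sampling [6] and observers [7].

To our knowledge, the evidence for the advantage of such devices consists of comparisons between particular designs or sufficient conditions. It leaves open whether a better controller behind a ZOH would do equally well. The criteria available for a ZOH [8]–[11] are also only sufficient. Limits valid for all linear time-invariant (LTI) controllers are known for uncertain constant delays [12] and clock offsets [13]. The delay result is the closest precedent for ours, but Remark 1 shows that sampling obeys a different law.

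### A. Contribution

Throughout, a ZOH regulator is a ZOH followed by a continuous-time LTI controller of arbitrary finite order. Controllers with a clock or with further jumps are not in this class. We prove the following.

1. If a SISO plant has a pole and a zero in the open right half-plane and $T_1$ is not known, then $T_2$ obeys an explicit bound (Theorem 1). Beyond it, every ZOH regulator is destabilized by some periodic pattern of intervals.
2. Near a real pole-zero cancellation, the bound has the correct order $\varepsilon\ln(1/\varepsilon)$. It is tight within a factor $1.28$ if there is no other open right half-plane pole or zero (Theorem 2). The pre-processing architecture of [3] outperforms every ZOH regulator there by an unbounded factor.
3. For SISO problems with $0$ in the spectrum of the exosystem, a generalized hold gives no advantage if $T_1>0$ is known or the plant is minimum phase (Theorem 3).
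4. For stable multivariable plants, both holds have the Nyquist interval as their exact limit (Theorem 4). For the example of [3], designed there for $T_2=0.3$, this limit is $\pi$.

Section II states the problem and Section III develops the models. Section IV proves the separation between the two holds, and Section V treats the cases without a gap. Section VI concludes the paper.

### B. Notation

The closed right half-plane is $\overline{\mathbb C}_+$. For a polynomial $f$, we write $f_+$ for its monic factor containing all roots in $\overline{\mathbb C}_+$, and $f\mid g$ if $f$ divides $g$. A scalar rational function $L$ is written $n_L/d_L$ in lowest terms. The Laplace transform of $\phi$ is $\hat\phi$. For a signal $f$ we put $\|f\|_\lambda=\sup_{0\le s\le t}e^{\lambda s}|f(s)|$. The horizon $t$ is arbitrary, and no constant depends on it.

### C. Preliminaries on systems with jumps

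For $T_1\ge0$, let $\mathcal S(T_1,T_2)$ be the set of strictly increasing sequences $t_k\to\infty$ with
$$0\le t_1\le T_2,\qquad T_1\le t_{k+1}-t_k\le T_2 .$$
The set $\mathcal S(0,T_2)$ describes an unknown minimum interval.

**Definition 1.** A linear system with jumps at the instants $t_k$ is *uniformly exponentially stable* (UES) on such a set $\mathcal S$ if there are $c,\lambda>0$ with $|X(t)|\le ce^{-\lambda t}|X(0)|$ for all solutions and all sequences in $\mathcal S$.

The sets $\mathcal S$ are invariant under forward shifts of the initial time. Hence, if an input $v$ is added to the flow of a UES system, variation of constants gives $c,\lambda_0>0$ such that
$$\|X\|_\lambda\le c\,(|X(0)|+\|v\|_\lambda),\qquad 0\le\lambda\le\lambda_0. \tag{1}$$
In particular, UES survives small changes of the flow matrix.

## II. Problem Formulation

Consider the plant and exosystem
$$\dot x_p=A_px_p+B_pu+E_pw,\qquad e=C_px_p-F_pw,\qquad \dot w=Sw,$$
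where $S$ has its eigenvalues on the imaginary axis. Let $\mu$ be the minimal polynomial of $S$, and let $P(s)=C_p(sI-A_p)^{-1}B_p$. The following assumptions hold throughout.

**Assumption 1.** $(A_p,B_p)$ is stabilizable and $(A_p,C_p)$ is detectable.

**Assumption 2.** $\begin{bmatrix}A_p-\lambda I&B_p\\C_p&0\end{bmatrix}$ has full row rank at every root $\lambda$ of $\mu$.

The regulator equations
$$X_pS=A_pX_p+B_pR+E_p,\qquad C_pX_p=F_p \tag{2}$$
are then solvable for all $E_p,F_p$, and uniquely so for square plants [1]. In the SISO case we write $P=n/d$ with $d=\det(sI-A_p)$. The assumptions then say that $n$ and $d\mu$ have no common root in $\overline{\mathbb C}_+$. The plant is *minimum phase* if $n_+=1$.

A *generalized-hold regulator* has the form
$$\dot x_c=A_cx_c+B_c\theta,\qquad \dot\theta=Ex_c+H\theta,\qquad \theta(t_k^+)=e(t_k),\qquad u=C_cx_c+D_c\theta, \tag{3}$$
where $x_c$ has any finite dimension and does not jump. It is a *ZOH regulator* if $E=0$ and $H=0$. Both architectures of [3] have the form (3). For the post-processing one, take $\theta=\chi_2+\mathsf H_2\chi_1$ in the notation of that paper.

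**Problem 1.** Given $\mathcal S$, find a regulator (3) with the following properties.

- **(R1)** The closed loop with $w=0$ is UES on $\mathcal S$.
- **(R2)** For all $E_p,F_p$ there are $X_p,X_c$ such that $x_p=X_pw$, $x_c=X_cw$, $\theta=0$ is a closed-loop solution with $e=0$, for every $w(0)$.

Together these imply that $e\to0$ exponentially. Let $T_G$ and $T_Z$ be the suprema of those $T_2$ for which Problem 1 is solvable on $\mathcal S(0,T_2)$ by a generalized-hold regulator and by a ZOH regulator, respectively. The Lyapunov functions of [3] do not increase at jumps, and their decay during flows does not involve $T_1$. The conditions of [3] therefore give lower bounds on $T_G$.

## III. Solution Outline by Reset Modeling

### A. Closed-loop model

With $w=0$, $x=(x_p,x_c)$ and $\zeta=e-\theta$, the closed loop is a *reset system*
$$\dot x=Ax+B\zeta,\qquad \dot\zeta=Cx+D\zeta,\qquad \zeta(t_k^+)=0 . \tag{4}$$
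Put $\Gamma(s)=D+C(sI-A)^{-1}B$. We call $\Gamma$ *admissible* on $\mathcal S$ if (4) is UES for a minimal realization of $\Gamma$. If $\zeta$ is scalar and $\mathcal A$ is the flow matrix of (4), then
$$\det(sI-\mathcal A)=\det(sI-A)\,(s-\Gamma(s)). \tag{5}$$

**Lemma 1.** System (4) is UES if and only if $\Gamma$ is admissible and $(A,B,C)$ is stabilizable and detectable.

*Proof.* The Kalman decomposition of $(A,B,C)$ makes the flow block triangular. The diagonal blocks are the hidden modes and the minimal reset system, and jumps act only within the latter. Stability of every block is thus necessary, and it is sufficient by (1). ∎

The next criterion combines the gain and passivity properties of the hold error, as in [8]–[10], through a Riccati clock as in [11]. We claim no novelty for it.

**Lemma 2.** Let $A$ be Hurwitz and $0<\kappa<\pi/T$. System (4) is UES on $\mathcal S(0,T)$ if
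$$\|\Gamma-\kappa\cot(\kappa T)I\|_{H_\infty}<\kappa/\sin(\kappa T).$$

*Proof.* Let $\rho(t)=\kappa\cot\kappa t$ and $a=\rho(T)$. Measure time from a reset. Then
$$|\dot\zeta|^2-\kappa^2|\zeta|^2-\tfrac{d}{dt}(\rho|\zeta|^2)=|\dot\zeta-\rho\zeta|^2\ge0 .$$
For $h\le T$ this gives $\int_0^h(|\dot\zeta|^2-\kappa^2|\zeta|^2)\ge\rho(h)|\zeta(h)|^2\ge 2a\int_0^h\zeta^\top\dot\zeta$. Therefore
$$\int_0^h|\dot\zeta-a\zeta|^2\ge\frac{\kappa^2}{\sin^2\kappa T}\int_0^h|\zeta|^2 .$$
But $\dot\zeta-a\zeta$ is the output of $\Gamma-aI$ driven by $\zeta$. Summing over intervals bounds the $L_2$ norm of $\zeta$ by a multiple of the initial state. Hence $x$ is uniformly bounded, and so is $\zeta$. The hypotheses persist when $\mathcal A$ is replaced by $\mathcal A+\lambda I$ with small $\lambda>0$, which gives exponential decay. ∎

### B. From a loop transfer function to a ZOH regulator

In the rest of this section the plant is SISO. The *held loop* of a realization of a strictly proper scalar function $L$ is
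$$\dot\xi=A_L\xi-B_L\theta,\qquad\dot\theta=0,\qquad\theta(t_k^+)=C_L\xi(t_k).$$
We call $L$ *hold-stable* if this loop is UES for a minimal realization.

Write $L=q/a$ with $a=\det(sI-A_L)$. In the form (4), the held loop has $\det(sI-A)=a+q$ and $\Gamma=sq/(a+q)$. Lemma 1 therefore yields two facts.

- **(F1)** A held loop is UES if and only if $L$ is hold-stable and $a,q$ have no common root in $\overline{\mathbb C}_+$. In that case $(a+q)(0)\ne0$.
- **(F2)** If $\Gamma$ is admissible and $\Gamma(0)=0$, then $L=\Gamma/(s-\Gamma)$ is hold-stable, with $n_L=n_\Gamma/s$ and $d_L=d_\Gamma-n_\Gamma/s$.

**Lemma 3.** Let $L$ be hold-stable on $\mathcal S(T_1,T_2)$, with $(d\mu)_+\mid d_L$. Suppose that either (a) $n_+\mid n_L$, or (b) $T_1>0$ and $n(0)\neq0$. Then a ZOH regulator solves Problem 1 on $\mathcal S(T_1,T_2)$.

*Proof.* We may assume that $d_L$ and $n_+$ are coprime. In case (a) this is automatic. In case (b), shift the offending roots of $d_L$ by a small real amount. They are not roots of $d\mu$, and the shift is a small change of the flow matrix in companion form.

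*Step 1: inserting the zeros.* Let $r$ be the relative degree of $P$, let $m=\deg n_+$, and let $M>0$ be large. Define
$$\hat\phi_1=\frac{n_+q_1}{(s+M)^{m+r}},\qquad \hat\phi_2=\frac{s\,q_2}{(s+M)^{m+r+1}} .$$
Here $-q_1$ is the polynomial part of $L(s+M)^{m+r}/n_+$. In case (a), $q_2=0$. In case (b), $q_2$ has degree less than $m$ and interpolates $-L(s+M)^{m+r+1}/s$ at the roots of $n_+$, with multiplicity. Then $\tilde L=L+\hat\phi_1+\hat\phi_2$ has relative degree at least $r+1$ and vanishes at the roots of $n_+$, with multiplicity. It has the same poles in $\overline{\mathbb C}_+$ as $L$.

The substitution $s=Ms'$ shows that $\phi_1(t)=\pi_M(Mt)e^{-Mt}$, where the polynomials $\pi_M$ have bounded degree and bounded coefficients. Also, $\phi_2(t)$ is $e^{-Mt}$ times a polynomial in $t$ and $M$, and $\int_0^\infty\phi_2=0$. So, for a fixed $\lambda\in(0,\lambda_0]$,
$$\delta_M:=\int_0^\infty e^{\lambda t}|\phi_1|\,dt+2\int_{T_1}^\infty e^{\lambda t}|\phi_2|\,dt\longrightarrow0\qquad(M\to\infty).$$

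*Step 2: stability.* Realize $\tilde L$ as a parallel connection. Its held loop is that of $L$ with the reset $\theta(t_k^+)=C_L\xi(t_k)+\nu_k$. Here $\nu_k$ equals $-((\phi_1+\phi_2)*\theta)(t_k)$ plus a decaying free response, and we set $\theta=0$ at negative times. For $k\ge2$, $\theta$ is constant on $(t_k-T_1,t_k)$, so
$$(\phi_2*\theta)(t_k)=\int_{T_1}^\infty\phi_2(t)\,[\theta(t_k-t)-\theta(t_k^-)]\,dt .$$
The value $\nu_1$ is bounded by a multiple of the initial state $X(0)$. Let $\nu$ equal $\nu_k$ on $[t_k,t_{k+1})$ and $0$ before $t_1$. Then
$$\|\nu\|_\lambda\le c_M|X(0)|+e^{\lambda T_2}\delta_M\|\theta\|_\lambda .$$
The pair $(\xi,\theta-\nu)$ solves the held loop of $L$ with flow input $-B_L\nu$. By (1), $\|(\xi,\theta)\|_\lambda\le c(|X(0)|+\|\nu\|_\lambda)$, with $c$ independent of $M$. For large $M$ these two inequalities show that $\tilde L$ is hold-stable.

*Step 3: the controller.* Let $u=-K\theta$, with a minimal realization of $K=\tilde L/P$. This controller is strictly proper and $\mu\mid d_K$. The polynomials $nn_K$ and $dd_K$ have no common root in $\overline{\mathbb C}_+$, so (F1) gives (R1). Every solution of $\mu(d/dt)u=0$ is a free output of the observable pair $(A_c,C_c)$. Hence, for $R$ in (2), there is $X_c$ with $X_cS=A_cX_c$ and $C_cX_c=R$. This is (R2). ∎

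Case (b) hides the effect of the zeros in a transient that has essentially died out by the next sample. A similar mechanism underlies zero shifting by hold functions under periodic sampling [14], [15].

### C. A generalized hold does not see the zeros

The following construction uses the impulsive observer of [16].

**Proposition 1.** Let $a=(d\mu)_+$, and let $q$ be monic and Hurwitz of degree $\deg a-1$. If $s-a/q$ is admissible on $\mathcal S$, then a regulator with the pre-processing architecture of [3] solves Problem 1 on $\mathcal S$. In particular, $T_G\ge T_0>0$, where $T_0$ depends only on $a$.

*Proof.* Place the internal model $1/\mu$, with input $v$, in front of the plant. The cascade $(A_e,B_e,C_e)$ is stabilizable and detectable. Choose $K_e$ such that $A_e+B_eK_e$ is Hurwitz. By detectability there is a vector $\ell$ with $C_e(sI-A_e)^{-1}\ell=q/a$, and then $C_e\ell=1$. Use
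$$\dot{\hat x}=A_e\hat x+B_ev,\qquad\hat x^+=\hat x+\ell(e-C_e\hat x),\qquad v=K_e\hat x .$$
The variable $\theta=C_e\hat x$ is reset to $e$, while $\hat x-\ell\theta$ does not jump. This is the pre-processing form.

The estimation error is a reset system with $\Gamma=s-a/q$. By (5), its matrix $A$ has the Hurwitz characteristic polynomial $d\mu q/a$. Lemma 1 and (1) give (R1). Property (R2) holds with $\hat x=0$, the internal model supplying the input $Rw$. Finally, Lemma 2 with $\kappa=\pi/(2T)$ shows that the stable function $s-a/q$ is admissible on $\mathcal S(0,T)$ for small $T$. ∎

## IV. Main Results

### A. A limit for every ZOH regulator

Let $c_*=1.278\ldots$ be the solution of $c=1+e^{-c}$.

**Theorem 1.** Let a SISO plant have a pole $p$ and a zero $z$ with $\sigma=\operatorname{Re}p>0$ and $\operatorname{Re}z>0$. Put $\varepsilon=|z-p|/|p|$. Suppose that, for some ZOH regulator and $w=0$, no periodic repetition of a finite list of intervals from $(0,T]$ produces an exponentially growing solution. Then:

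1. $e^{\sigma T}\le(2+|z|T)\,\big(1+|z-p|/\operatorname{Re}z\big)$.
2. If $\varepsilon\le\sigma^2/(12|p|^2)$, then $T\le(4\varepsilon/\sigma)\ln(3/\varepsilon)$.
3. If $p$ and $z$ are real, then $pT\le(c_*+o(1))\,\varepsilon\ln(1/\varepsilon)$ as $\varepsilon\to0$, uniformly over all plants and regulators.

In particular, these bounds hold for every $T<T_Z$, and $T_Z$ is finite.

*Proof.* Let $\mathcal A$ be the flow matrix for the complexified state $X=(x_p,x_c,\theta)$. Put $b=(0,0,1)$ and $cX=\theta-C_px_p$. The jump map is the projection $\Pi=I-bc$ onto $\ker c$.

*Step 1: two vectors present in every closed loop.* By detectability, there is $v$ with $A_pv=pv$ and $C_pv=1$. Put $Y_p=(-v,0,0)$.

Next choose $(x_c,\theta)\ne0$ with $(zI-A_c)x_c=B_c\theta$. Put $x_p=(zI-A_p)^{-1}B_p(C_cx_c+D_c\theta)$, and call the resulting vector $Y_z$. Since $P(z)=0$, we have $C_px_p=0$. If $\theta=0$, then $e^{zt}Y_z$ is a growing solution for every sampling sequence. We may therefore take $\theta=1$. Thus
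$$\mathcal AY_p=pY_p,\qquad \mathcal AY_z=z(Y_z-b),\qquad cY_p=cY_z=1. \tag{6}$$
The second identity is where the ZOH is used.

*Step 2: an extremal seminorm.* Let $M(h)=\Pi e^{\mathcal Ah}\Pi$ for $0<h\le T$. In the coordinates (4), $\Pi$ is an orthogonal projection. Hence the products of matrices $M(h_i)$ with $\sum h_i\in[T,2T]$ form a bounded set. By hypothesis, every finite product from this set has spectral radius at most one. The Berger–Wang theorem [17] states that a bounded set of matrices with this property has joint spectral radius at most one. So, for every $\varrho>0$, the seminorm
$$[X]=\sup_{k\ge0,\ h_i\in(0,T]}e^{-\varrho\sum h_i}\,|M(h_k)\cdots M(h_1)\Pi X|$$
is finite. This is the construction of [18]. It satisfies $[b]=0$, $[Y_p]>0$, and
$$[e^{\mathcal At}X]\le e^{\varrho T}[X]\qquad(X\in\ker c,\ 0\le t\le T). \tag{7}$$
Define
$$N(s)=[(1-s)Y_z-Y_p],\qquad Z=[Y_z],\qquad W=Y_z-Y_p\in\ker c .$$
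Then $N(0)=[W]$ and $N(1)=[Y_p]$. The function $N$ is convex, and
$$|N(s)-N(s')|\le|s-s'|Z\le N(s)+N(s'). \tag{8}$$

*Step 3: two inequalities.* Fix $\tau>0$ and let
$$Y=(1-p\tau)Y_z-Y_p=(1-p\tau)W-p\tau Y_p .$$
By (6), $Y-\tau\mathcal AY=(1-p\tau)U$, where $U=(1-z\tau)Y_z-Y_p+z\tau b$. Note that $cU=0$ and $[U]=N(z\tau)$. Integrating the derivative of $e^{-t/\tau}e^{\mathcal At}Y$ gives
$$Y=\frac{1-p\tau}{\tau}\int_0^Te^{-t/\tau}e^{\mathcal At}U\,dt+e^{-T/\tau}\big((1-p\tau)e^{\mathcal AT}W-p\tau e^{pT}Y_p\big).$$
Apply (7) and the bound $N(0)\le N(z\tau)+|z|\tau Z$. Up to a factor $e^{\varrho T}$ on the right, we obtain
$$N(p\tau)\le|1-p\tau|N(z\tau)+\tau e^{-T/\tau}\big(|1-p\tau||z|Z+|p|e^{\sigma T}N(1)\big). \tag{9}$$
Also, by (6),
$$e^{pT}Y_p=Y_z+z\int_0^Te^{\mathcal At}(Y_z-b)\,dt-e^{\mathcal AT}W .$$
Up to the same factor, this gives
$$e^{\sigma T}N(1)\le(1+|z|T)Z+N(0). \tag{10}$$
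These inequalities involve the seminorm only on the span of $Y_p$ and $Y_z$. Normalize it by $Z+N(1)=1$ and let $\varrho\to0$ along a subsequence on which these restrictions converge. In the limit, (8)–(10) hold exactly as written.

*Step 4: the limit $\tau\to0$.* The triangle inequality gives
$$N(z\tau)\le N(p\tau)+|z-p|\tau Z,\qquad |1-p\tau|N(z\tau)\le|1-z\tau|N(p\tau)+|z-p|\tau N(1).$$
Insert each of these in (9), divide by $\tau$, and let $\tau\to0$. The result is
$$\sigma N(0)\le|z-p|Z,\qquad (\operatorname{Re}z)\,N(0)\le|z-p|N(1). \tag{11}$$
Since $|Z-N(1)|\le N(0)$, both $Z$ and $N(1)$ are positive.

*Proof of item 1.* Insert $Z\le N(0)+N(1)$ and the second inequality of (11) in (10).

*Proof of item 2.* Rescale so that $Z=1$, and put $\gamma=|z-p|/\sigma\le\sigma/(12|p|)$. Then $N(0)\le\gamma$, $N(1)\le13/12$ and $|z|\le13|p|/12$. Take $\tau=3\gamma/|p|$. We have
$$|1-p\tau|\le1-\sigma\tau+\tfrac12|p|^2\tau^2\le1-\tfrac78\sigma\tau .$$
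By (8), $N(p\tau)\ge2\gamma$ and $N(z\tau)\le N(p\tau)+\sigma\gamma\tau$. So (9) yields
$$\tfrac34\sigma\gamma\le\tfrac{13}{6}|p|\,e^{-(1/\tau-\sigma)T}.$$
Item 2 follows because $\sigma\gamma=\varepsilon|p|$ and $1/\tau-\sigma\ge|p|/(4\gamma)=\sigma/(4\varepsilon)$.

*Proof of item 3.* Rescale time so that $p=1$, and take $Z=1$. The hypothesis is inherited by smaller $T$. It therefore suffices to suppose that it holds with $T=c_0\varepsilon\ln(1/\varepsilon)$ along a sequence $\varepsilon\to0$, and to prove $c_0\le c_*$.

The functions $f_\varepsilon(y)=N(\varepsilon y)/\varepsilon$ are convex and 1-Lipschitz. By (8) and (11), they satisfy $f_\varepsilon(0)\le1$ and $f_\varepsilon(0)+f_\varepsilon(c_0)\ge c_0$. Pass to a subsequence on which they converge locally uniformly to $f$ and $z-1$ has constant sign.

Fix $y\in(0,c_0)$ and put $\tau=\varepsilon y$. Then $e^{-T/\tau}=\varepsilon^{c_0/y}=o(\varepsilon)$, so (9) becomes
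$$\frac{f_\varepsilon(y)-f_\varepsilon(zy)}{\varepsilon y}\le-f_\varepsilon(zy)+o(1).$$
By convexity, these difference quotients converge wherever $f$ is differentiable.

If $z=1-\varepsilon$, we get $f'\le-f$ almost everywhere on $(0,c_0)$. Then $f(0)\le1$ and $f(c_0)\le e^{-c_0}$. If $z=1+\varepsilon$, we get $f\le f'\le1$ almost everywhere. Then $f(c_0)\le1$ and $f(0)\le e^{-c_0}$. In both cases $c_0\le1+e^{-c_0}$, that is, $c_0\le c_*$. ∎

### B. A regulator that nearly attains the limit

The construction makes the hold error deliberately unstable between samples.

**Lemma 4.** Let $A+A^\top\preceq-2\gamma I$ with $\gamma>0$, let $B$ be a column, and let $\|A\|,|B|\le\Lambda$. Put $\vartheta=1/(4\Lambda^2)$. For all $\alpha\ge\alpha_0(\gamma,\Lambda)$, the system
$$\dot x=Ax+B\zeta,\qquad\dot\zeta=\alpha(\zeta-B^\top x),\qquad\zeta(t_k^+)=0$$
is UES on $\mathcal S(0,T)$ with $T=\ln(\vartheta\alpha)/\alpha$.

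*Proof.* Measure $t\le T$ from a reset and put $y=B^\top x$. Let $\bar x$ and $\bar y$ be the maxima of $|x|$ and $|y|$ on $[0,t]$. From
$$\zeta(t)=-\alpha\int_0^te^{\alpha(t-s)}y(s)\,ds$$
we get $|\zeta(t)|\le\vartheta\alpha\bar y$ and $\int_0^t|\zeta|\le\vartheta\bar y$. Hence $x$ varies on $[0,t]$ by at most $\Lambda T\bar x+\Lambda\vartheta\bar y$. For large $\alpha$ we have $\Lambda T\le1/4$, and so $\bar x\le2|x(t)|$.

If $y$ has no zero on $[0,t]$, then $\zeta(t)y(t)\le0$. If it has a zero, then $\bar y\le\Lambda^2T\bar x+\bar y/4$, so $\bar y\le3\Lambda^2T|x(t)|$. In both cases
$$\tfrac{d}{dt}|x|^2\le-2\gamma|x|^2+2\zeta y\le\big(-2\gamma+18\vartheta\Lambda^4\alpha T^2\big)|x|^2 .$$
Since $\alpha T^2\to0$, the right side is at most $-\gamma|x|^2$ for large $\alpha$. The state $x$ does not jump, and $|\zeta|\le2\vartheta\alpha\Lambda|x|$ after the first reset. ∎

**Theorem 2.** Fix $S$, a number $p>0$, and polynomials $n_0,d_0$ that do not vanish at $p$. For real $z\ne p$ near $p$, consider SISO plants with $n=(s-z)n_0$ and $d=(s-p)d_0$ that satisfy Assumptions 1 and 2. Put $\varepsilon=|z-p|/p$ and
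$$\beta=\prod_\lambda\frac{|p-\lambda|}{|p+\bar\lambda|},$$
where $\lambda$ runs over the roots of $n_0d_0$ with positive real part, with multiplicity. Thus $\beta=1$ if there are none. Then
$$\beta\le\liminf_{z\to p}\frac{p\,T_Z}{\varepsilon\ln(1/\varepsilon)}\le\limsup_{z\to p}\frac{p\,T_Z}{\varepsilon\ln(1/\varepsilon)}\le c_* ,$$
whereas $T_G$ is bounded below by a positive constant independent of $z$.

*Proof.* Theorem 1 gives the upper bound, and Proposition 1 gives the claim on $T_G$. For the lower bound, let $z$ approach $p$ from one side.

*Step 1: a positive real function.* Put $m=s\,(n_0)_+(d_0\mu)_+$. For $0<\delta<1/p$ and $j\in\{0,1\}$, define
$$\Phi(s)=\frac{s-p}{s+p}\left(\frac{s-1/\delta}{s+1/\delta}\right)^{j}\prod_{m(\lambda)=0}\frac{s-\lambda}{s+\bar\lambda+\delta},\qquad G=\frac{1-\Phi}{1+\Phi},$$
where roots are again repeated according to multiplicity. Choose $j$ so that $\Phi'(p)$ has the sign of $p-z$. As $\delta\to0$, $2p|\Phi'(p)|\to\beta$.

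We have $|\Phi|<1$ on $\overline{\mathbb C}_+$ and $\Phi(\infty)=1$. So $G$ is stable and strictly proper. The factor $s/(s+\delta)$ gives
$$\operatorname{Re}G(i\omega)=\frac{1-|\Phi|^2}{|1+\Phi|^2}\ge\frac{\delta^2}{4(\omega^2+\delta^2)} .$$
Thus $G$ is strictly positive real. By the Kalman–Yakubovich–Popov lemma [19, Lemmas 6.1 and 6.3], a minimal realization $(A,B,C)$ of $G$ admits $\Sigma\succ0$ with $A^\top\Sigma+\Sigma A\prec0$ and $\Sigma B=C^\top$. Moreover,
$$1-G=(s-p)\,m\,g/a ,$$
where $a=\det(sI-A)$ is Hurwitz and $g=(s-1/\delta)^j$.

*Step 2: interpolation.* Let $r_z$ be the polynomial of degree less than $\deg m-1$ such that
$$r_z\equiv0\pmod{(n_0)_+},\qquad (s-z)r_z\equiv a\pmod{(d_0\mu)_+}.$$
It is continuous in $z$ at $z=p$. Put
$$\Gamma_z=(s-z)(s\,r_z+\alpha mg)/a,$$
and determine $\alpha$ from $\Gamma_z(p)=p$. Since $(1-G)'(p)=2\Phi'(p)$,
$$\alpha=\frac{1+o(1)}{2\varepsilon|\Phi'(p)|}\longrightarrow+\infty. \tag{12}$$
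By construction $\Gamma_z(0)=0$. Also, $\Gamma_z/s$ vanishes at the roots of $n_+$, and $1-\Gamma_z/s$ vanishes at the roots of $(d\mu)_+$, in both cases with multiplicity.

*Step 3: stability.* We have $\Gamma_z=\alpha\big(1-C_z(sI-A)^{-1}B\big)$ with $C_z\to C$. Choose symmetric matrices $\Sigma_z\to\Sigma$ with $\Sigma_zB=C_z^\top$. In the coordinates $\Sigma_z^{1/2}x$, Lemma 4 applies with $\gamma$ and $\Lambda$ independent of $z$. So $\Gamma_z$ is admissible on $\mathcal S(0,\ln(\vartheta\alpha)/\alpha)$.

By (F2) and Lemma 3(a), a ZOH regulator solves Problem 1 on this set. By (12), the lower limit in the theorem is at least $2p|\Phi'(p)|$. Let $\delta\to0$. ∎

**Remark 1.** The logarithm is missed by two familiar ways of reasoning.

First, Lemma 2 forces $\operatorname{Re}\Gamma<\kappa\cot(\kappa T/2)\le2/T$ on $\overline{\mathbb C}_+$. A stable ZOH loop has $\Gamma(z)=0$ and $\Gamma(p)=p$. Harnack's inequality for $2/T-\operatorname{Re}\Gamma$ then gives $T\le2\varepsilon/p$. That criterion is therefore conservative by an unbounded factor, even when the controller is optimized.

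Second, for $z>p$ the delay margin of every LTI controller is at most $2/p-2/z\le2\varepsilon/p$ [12]. The tolerable sampling interval exceeds this margin by an unbounded factor.

### C. Illustrative Example

Consider constant references, so that $S=0$, and
$$P(s)=\frac{s-z}{(s-1)(s+1)},\qquad z>0,\ z\neq1 .$$
Given any $T_2$, apply Proposition 1 with $a=s(s-1)$, $q=s+r$ and $r=e^{-T_2}$. Since $q/a=(1+r)/(s-1)-r/s$, the minimal error system is
$$\dot X_1=X_1,\qquad\dot X_2=0,\qquad X^+=X-\begin{bmatrix}1+r\\-r\end{bmatrix}(X_1+X_2).$$
After each jump $X_1=-X_2$. An interval of length $h\le T_2$ multiplies $X_2$ by $1-r(e^h-1)\in[0,e^{-rh}]$. Hence $T_G=\infty$ for every such $z$.

In contrast, Theorem 1 gives $T_Z<2.3$ for $z=2$, and $T_Z<0.033$ for $z=1.001$. As $z\to1$, Theorem 2 applies with $\beta=1$.

## V. When a Zero-Order Hold Suffices

Theorem 1 uses a right half-plane zero, an unstable pole and arbitrarily short intervals. We now remove each of these in turn.

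### A. Known minimum interval or minimum-phase plant

**Theorem 3.** Let the plant be SISO and let $0$ be an eigenvalue of $S$. Suppose that $T_1>0$ or that the plant is minimum phase. Then Problem 1 is solvable on $\mathcal S(T_1,T_2)$ by a generalized-hold regulator if and only if it is solvable there by a ZOH regulator.

*Proof.* Only one direction needs proof. Let (3) solve Problem 1, and let $\chi$ be the characteristic polynomial of $\begin{bmatrix}A_c&B_c\\E&H\end{bmatrix}$.

*Step 1: extracting a held loop.* Apply (R2) with $F_p=0$ and $E_p=-B_pR$, for an arbitrary row $R$. Uniqueness in (2) gives $C_cX_c=R$. Also $A_cX_c=X_cS$ and $EX_c=0$, so $X_c\chi(S)=0$. Hence $R\chi(S)=0$ for every $R$, which means that $\mu\mid\chi$.

The closed-loop flow matrix has characteristic polynomial $d\chi$. By (5) and Lemma 1, $\Gamma$ is admissible and $(d\mu)_+\mid sd_\Gamma-n_\Gamma$. Since $\mu(0)=0$, we get $\Gamma(0)=0$. By (F2), $L=\Gamma/(s-\Gamma)$ is hold-stable, and $(d\mu)_+\mid s\,d_L$.

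*Step 2: restoring one integrator.* Define $L_\delta$ by $1+L_\delta=(1+L)(1+\delta/s)$. One realization of its held loop is
$$\dot\xi=A_L\xi-B_L(\theta+\eta),\qquad\dot\eta=\delta\theta,\qquad\dot\theta=0,\qquad\theta^+=C_L\xi-\eta .$$
Put $\tilde\theta=\theta+\eta$. Then $(\xi,\tilde\theta)$ solves the held loop of $L$ with flow input $\delta(\tilde\theta-\eta)$, and $\dot\eta=\delta(\tilde\theta-\eta)$. For $\lambda=\delta/2$ we have $\|\eta\|_\lambda\le|\eta(0)|+2\|\tilde\theta\|_\lambda$. By (1), $L_\delta$ is hold-stable for small $\delta>0$.

By (F1), $(d_L+n_L)(0)\ne0$. So the denominator of $L_\delta$ contains $s\,(d_L)_+$, and hence $(d\mu)_+$. Assumption 2 gives $n(0)\neq0$. Now apply Lemma 3, using (a) for a minimum-phase plant and (b) for $T_1>0$. ∎

**Remark 2.** In the example of Section IV-C, a ZOH regulator exists for every pair $0<T_1\le T_2$, however large $T_2$ is. Yet for $z=1.001$ and $T_2\ge0.033$, no single ZOH regulator works for all $T_1>0$. What the generalized hold provides in this example is exactly independence of $T_1$.

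### B. Stable plants

Let $\bar\omega$ be the largest modulus of an eigenvalue of $S$. The plant may now be multivariable, and $S$ may have Jordan blocks.

**Theorem 4.** Let $A_p$ be Hurwitz. If $\bar\omega T_2<\pi$, a ZOH regulator solves Problem 1 on $\mathcal S(0,T_2)$. If $\bar\omega T_2\ge\pi$, no causal regulator driven by the samples achieves $e\to0$ for all $F_p$, all $w(0)$ and all sequences in $\mathcal S(0,T_2)$. Thus $T_Z=T_G=\pi/\bar\omega$, which is infinite if $\bar\omega=0$.

*Proof.* The negative statement is the classical pathological-sampling argument. Take $E_p=0$ and $t_k=k\pi/\bar\omega$, and let $F_pw(t)$ be a nonzero constant vector times $\sin\bar\omega t$. The samples are the same as for $w=0$, so the input is the same. The error cannot tend to zero in both cases.

Now choose $\kappa$ with $\bar\omega<\kappa<\pi/T_2$. Let $\lambda_j$ be the distinct roots of $\mu$, and let $k$ be their largest multiplicity. Each $P(\lambda_j)$ has full row rank. Hermite interpolation therefore gives a real, stable, strictly proper $Q_0$ such that $I-PQ_0$ vanishes to order at least $k$ at every $\lambda_j$. Define
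$$\psi(s)=\frac1J\sum_{l=1}^J\frac1{1+2^ls},\qquad f(s)=1-\prod_j\Big(1-\psi\big(\tfrac{s-\lambda_j}{\delta}\big)\Big)^k,\qquad Q=Q_0f .$$
Then $Q$ is real and stable. Since $\psi(0)=1$, $I-PQ$ also vanishes to order at least $k$ at every $\lambda_j$.

On the imaginary axis, $0\le\operatorname{Re}\psi\le1$ and
$$|\operatorname{Im}\psi(i\omega)|\le\frac1J\sum_l\min\big\{2^l|\omega|,\,(2^l|\omega|)^{-1}\big\}\le\frac4J .$$
Thus $f(i\omega)$ lies within $O(1/J)$ of $[0,1]$, uniformly in $\omega$ and $\delta$. For fixed $J$, $f(i\omega)\to0$ as $\delta\to0$, uniformly outside any neighborhood of the $\lambda_j$. The function $sPQ_0$ is bounded and continuous on the axis, and equals $\lambda_jI$ at $\lambda_j$.

Taking $J$ large and then $\delta$ small, we can therefore make $i\omega P(i\omega)Q(i\omega)$ uniformly as close as we wish to the set $\{iyI:|y|\le\bar\omega\}$. On that set,
$$|iy-\kappa\cot\kappa T_2|\le\sqrt{\bar\omega^2+\kappa^2\cot^2\kappa T_2}<\kappa/\sin\kappa T_2 .$$
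So $\Gamma=sPQ$ can be made to satisfy the inequality of Lemma 2 with $T=T_2$.

Use a ZOH with the internal model control structure [20]
$$\dot{\hat x}=A_p\hat x+B_pu,\qquad u=-Q(s)(\theta-C_p\hat x).$$
In the form (4), $A$ is block triangular with Hurwitz diagonal blocks, and the transfer function is $sPQ$. Lemma 2 gives (R1).

The loop with $\theta=e$ has a steady state linear in $w$. Its error is $I-PQ$ applied to the open-loop steady-state error, which is a combination of the signals $t^le^{\lambda_jt}$ with $l<k$. This error is zero. The same steady state therefore solves the sampled loop with $\theta=0$, which is (R2). ∎

The example of [3] has $P(s)=10/((s+2)(s+0.8))$ and $\bar\omega=1$, and a design is reported there for $T_2=0.3$. By Theorem 4, every $T_2<\pi$ can be achieved with a ZOH, while $T_2=\pi$ cannot be achieved by any causal regulator.

## VI. Conclusion

The generalized hold of [3] cannot in general be replaced by a zero-order hold, whatever LTI controller follows it. When no minimum interval is known, an unstable pole and a nonminimum-phase zero limit the sampling intervals of a SISO plant, and near a real cancellation this limit has order $\varepsilon\ln(1/\varepsilon)$. For stable plants the replacement costs nothing in the sampling interval. The same is true for SISO problems with integral action and either a known minimum interval or a minimum-phase plant.

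We have not determined the exact constant between $\beta$ and $c_*$ in Theorem 2, and we have not extended Theorem 3 to multivariable plants or to exosystems without the eigenvalue zero. The constructions settle existence only. They may require high order, high gain or slow convergence.
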